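\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\En}{\hat{\mathbb{E}}_n}

\title{A Short Proof of the Error Bounds for\\
Counterfactual Prediction Under Selective Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under \emph{selective confounding}, some confounders go unrecorded for
exactly those units that receive the treatment of interest. Kiani, Barton,
Sushinsky, Heimbach and Luo proposed Regression-Adjustment (RA) and
Doubly-Robust (DR) predictors for this setting, both trained on imputed
labels, and bounded their pointwise errors. We derive both bounds from one
two-line identity. The idea is to compare the first-stage regression with
the conditional mean of the labels it was actually given. The prediction
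error is then exactly a sum of three terms, one for each term of the bound.
The proof needs no external oracle inequality and gives explicit constants.
The label error enters with coefficient one, however small the propensities
are.
\end{abstract}

\section{Introduction}

A caseworker deciding whether a child can stay at home needs a prediction of
what would happen there. Past records are an awkward basis for it, because
the fullest information is collected about the children who were removed.
Kiani et al.\ \cite{Kiani} call this \emph{selective confounding}. Their
remedy uses the cases in which a removal was quickly reversed. These cases
have complete covariates, and their outcome at home can be imputed.

The main theorem of \cite{Kiani}, its Theorem~2, bounds the mean squared
error of the resulting DR predictor by three quantities: an oracle error, a
product of two nuisance errors, and the label error. Its Theorem~1 is the
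companion bound for RA. The proofs import an oracle inequality of Kennedy
\cite{Kennedy20} and compute its remainder separately for each predictor, in
chains of eleven and six steps. They measure the first-stage fit against the
true outcome regression. In the DR case the label error therefore appears
twice, once inside the first-stage error and once under an inverse-propensity
weight. That calculation ends with the first-stage fit trained on imputed
labels, so a further step is needed to reach the theorem, which refers to the
fit trained on true labels.

In this work we measure each regression against the conditional mean of its
own responses. The two appearances of the label error then merge, and the
inverse-propensity weight cancels. What remains is the exact decomposition
\eqref{eq:exact}, whose three terms are bounded directly by the three terms of
the theorem. Setting one weight to zero gives the RA bound, and the same
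identity shows that the oracle has the right target. The complete proof is in
Appendix~\ref{app:proof}.

\section{Setup}
\label{sec:setup}

\noindent\textbf{Selective Confounding:} A unit has covariates $(X,Z)$, a
treatment $T\in\{a_1,a_2,a_3\}$, potential outcomes $Y_t$ and an observed
outcome $Y$. The covariate $Z$ is recorded only if $T\ne a_1$. The target is
$\nu(x)=\E(Y_{a_1}\mid X=x)$. We use three functions of $(X,Z)$:
\[
\mu=\E(Y_{a_1}\mid X,Z),\qquad
s=P(T\ne a_1\mid X,Z),\qquad
\pi=P(T=a_3\mid X,Z,T\ne a_1).
\]
In \cite{Kiani} they are written $\mu_{a_1}$, $\pi_{\ne a_1}$ and
$\pi_{a_3|\ne a_1}$.

\medskip
\noindent\textbf{Dual-Treatment Samples:} The value $T=a_3$ marks a decision
that was reversed from $a_2$ to $a_1$. Such a unit receives an imputed label
$\hat Y$, computed from its record, in place of $Y_{a_1}$. The label error and
the label mean are
\[
\Delta=\E(\hat Y-Y_{a_1}\mid X,Z,T=a_3),\qquad
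m=\E(\hat Y\mid X,Z,T=a_3).
\]

\noindent\textbf{Data:} The i.i.d.\ sample is split into independent folds
$W^1,W^2,W^3$. The imputation rule is either fixed in advance, as when
$\hat Y=Y$, or learned on $W^1$. Any auxiliary data used for it count as part
of $W^1$. Regressing $\hat Y$ on $(X,Z)$ over the dual-treatment units of
$W^1$ gives $\hat\mu$. The same regression with the true labels $Y_{a_1}$
gives $\tilde\mu$. Fold $W^2$, which only DR needs, gives an estimate
$\hat\pi$ of $\pi$. Fold $W^3$, of size $n$, is reserved for the second stage.

\medskip
\noindent\textbf{Assumptions:} We work with the assumptions used in the proofs
of \cite{Kiani}.
\begin{list}{}{}
\item \emph{Consistency:} $Y=Y_t$ whenever $T=t$.
\item \emph{Ignorability:} $\E(Y_{a_1}\mid X,Z,T=t)=\mu$ for
$t\in\{a_1,a_3\}$. In particular, $m=\mu+\Delta$.
\item \emph{Positivity:} $P(T=t\mid X,Z)\ge\epsilon>0$ for each $t$, and
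$\epsilon\le\hat\pi\le1$.
\end{list}
Two points are implicit there. Ignorability is listed for $Y_{a_2}$ and
$Y_{a_3}$, but the third line of each proof applies it to $Y_{a_1}$.
Positivity is listed for the true propensities, but is invoked to bound
$1/\hat\pi$.

\medskip
\noindent\textbf{Miscellaneous notation:} The indicators of $T=t$ and $T\ne t$
are $\I_t$ and $\I_{\ne t}$. Conditional means given covariates refer to a
fresh unit, with all fitted functions held fixed, and are assumed finite. We
fix versions of the conditional laws and a point $x$ at which the assumptions
hold. For a possibly data-dependent function $h$, put
\[
\E_x[h]=\E\big(h(x,Z)\mid X=x\big),\qquad
\|h\|^2=\E\big[\E_x[h^2]\big],
\]
where the outer expectation is over the folds. This is an $L^2$ norm. For a
quantity that does not involve $Z$, it is the usual root mean square.

\section{Related Work}

Augmented inverse-probability weighting goes back to Robins, Rotnitzky and
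Zhao \cite{RRZ}. That its bias is a product of two nuisance errors is
classical, and Rotnitzky, Smucler and Robins \cite{RSR} study this property in
general. Our identity \eqref{eq:mean} is that algebra, applied to the imputed
label within the population $T\ne a_1$.

For regression on estimated responses, Kennedy \cite[Theorem~1]{Kennedy20}
introduced Conditions 1 and 2 below and deduced an oracle inequality, which
Curth and van der Schaar \cite{Curth} later applied to several learners.
Shifting the response by a constant, so that Condition~2 applies, is the idea
behind that inequality. We write this step out and claim no credit for it.
Fitting the two nuisances on separate folds, so that their mean squared errors
multiply, is also taken from \cite{Kennedy20}, which relates the scheme to
Newey and Robins \cite{NR}.

Other analyses give different guarantees. The published version of Kennedy's
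paper \cite{Kennedy23}, and its $L^2$ extension \cite{RCK}, use another notion
of stability and involve the bias smoothed by the second-stage learner.
Foster and Syrgkanis \cite{FS} bound excess risk. The bounds considered here
involve the nuisance errors at the single point $x$.

The work closest to ours is \cite{Kiani}, together with its model, the
runtime-confounding analysis of Coston, Kennedy and Chouldechova
\cite{Coston}. The latter setting, recently extended to prediction intervals
\cite{Barnatchez}, has observed labels, so $m=\mu$ and the choice between them
does not arise. We know of no proof of the bounds with imputed labels other
than that of \cite{Kiani}. Our contribution is the centering at $m$ and the
single argument that results from it.

\section{Methodology}
\label{sec:method}

We first write the two predictors of \cite{Kiani} in a common form and then
state their bounds.

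\subsection{Counterfactual Predictors}

Let $\En(R\mid X=x)$ be the value at $x$ of a regression learner applied to
the pairs $(X_i,R_i)$ in $W^3$. Given a weight function $g(X,Z)$ that depends
on the data only through $W^2$, define
\begin{equation}\label{eq:pseudo}
\hat f=\I_{a_1}Y+\I_{\ne a_1}\hat\mu+\I_{a_3}\,g\,(\hat Y-\hat\mu),
\qquad \hat\nu(x)=\En(\hat f\mid X=x).
\end{equation}
RA is the choice $g=0$, and DR is the choice $g=1/\hat\pi$. Replacing
$(\hat Y,\hat\mu,\hat\pi)$ by $(Y_{a_1},\mu,\pi)$ gives the oracle response
$\tilde f$ and the oracle predictor $\tilde\nu(x)$.

Write $e(R)=\En(R\mid X=x)-\E(R\mid X=x)$ for the error of the learner against
its own target. The stability conditions of \cite{Kennedy20,Kiani} are the
following, with $W^1$ and $W^2$ held fixed and $K$ nonrandom.
\begin{itemize}
\item \emph{Condition 1:} $\En(R+c\mid X=x)=\En(R\mid X=x)+c$ for every
constant $c$.
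\item \emph{Condition 2:} If $\E(R\mid X=x)=\E(Q\mid X=x)$ at the fixed point
$x$, then $\E[e(R)^2]\le K^2\,\E[e(Q)^2]$.
\end{itemize}
We need Condition 2 only for $Q=\tilde f$ and $R$ a constant shift of
$\hat f$.

The bounds mention $\tilde\mu$, which the algorithms never compute, so it has
to be related to $\hat\mu$. Kiani et al.\ do this by taking
$\hat\mu=\tilde\mu+\Delta$, in the ninth line of their proof of Theorem~1.
That equation says $\hat\mu-m=\tilde\mu-\mu$. We need only a weaker statement,
which it implies with $L=1$.
\begin{itemize}
\item \emph{Condition 3:} $\|\hat\mu-m\|\le L\,\|\tilde\mu-\mu\|$.
\end{itemize}

\subsection{Regression-Adjustment (RA) Predictor}

\begin{theorem}\label{th:RA}
In the setting of Section~\ref{sec:setup}, under Conditions 1--3, the RA
predictor satisfies
\[
\|\hat\nu(x)-\nu(x)\|\le K\,\|\tilde\nu(x)-\nu(x)\|
+L\,\|\tilde\mu-\mu\|+\|\Delta\|.
\]
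\end{theorem}

\noindent Squaring, with $(a+b+c)^2\le3(a^2+b^2+c^2)$, gives Theorem~1 of
\cite{Kiani}. Its oracle term is printed with a capital $X$. We read this as
$x$, in agreement with their Theorem~2 and with the inequality of
\cite{Kennedy20} that they invoke.

\subsection{Doubly-Robust (DR) Predictor}

\begin{theorem}\label{th:DR}
In the setting of Section~\ref{sec:setup}, under Conditions 1--3, the DR
predictor satisfies
\[
\|\hat\nu(x)-\nu(x)\|\le K\,\|\tilde\nu(x)-\nu(x)\|
+\frac{L}{\epsilon}\,\|\tilde\mu-\mu\|\,\|\hat\pi-\pi\|+\|\Delta\|.
\]
\end{theorem}

\noindent Squaring gives the main theorem of \cite{Kiani},
\[
\E\big[(\hat\nu(x)-\nu(x))^2\big]\lesssim
\E\big[(\tilde\nu(x)-\nu(x))^2\big]
+\|\tilde\mu-\mu\|^2\,\|\hat\pi-\pi\|^2+\|\Delta\|^2,
\]
with constants $3K^2$, $3L^2/\epsilon^2$ and $3$ on the three terms.
Appendix~\ref{app:variants} covers cross-fitting. It also obtains, without
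Condition~3, the form with $\hat\mu$ in place of $\tilde\mu$ at which the
proof in \cite{Kiani} ends.

\section{Examples}

The following examples explain the form of the conditions. The proof does not
use them.

\medskip
\noindent\textbf{A stable learner:} Let $\En$ average the responses at the $k$
design points nearest to $x$, and let $\rho$ be the largest of their distances
to $x$. Condition~1 clearly holds. Suppose that $k\,\E[\rho^2]\le1$, that each
realization of $\hat f$ has a $\Lambda$-Lipschitz mean and a variance at most
$B^2$ given $X$, and that $\operatorname{Var}(\tilde f\mid X)\ge\sigma^2>0$.
Conditioning on the design gives $\E[e(\hat f)^2]\le(B^2+\Lambda^2)/k$ and
$\E[e(\tilde f)^2]\ge\sigma^2/k$. So the required case of Condition~2 holds
with $K^2=(B^2+\Lambda^2)/\sigma^2$.

\medskip
\noindent\textbf{Why Condition 2 is restricted:} Suppose Condition~1 holds and
Condition~2 is imposed on all pairs of responses with one constant. Take
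$R_t=t\,\I_{a_3}$ with $t>0$. With probability at least $\epsilon^n$, fold
$W^3$ has no dual-treatment unit. On that event the fit does not depend on
$t$, whereas its target is at least $t\epsilon$. By Fatou's lemma,
$\|e(R_t)\|\to\infty$ as $t\to\infty$. Shifting $R_t$ to match the mean of
$\tilde f$ at $x$ gives $\|e(R_t)\|\le K\|e(\tilde f)\|$, so the oracle error
is infinite. On this literal reading the bounds of \cite{Kiani} hold
trivially, with no need for ignorability, Condition~3 or a bound on $\hat\pi$.
The restricted reading is the one that gives them content.

\medskip
\noindent\textbf{Why Condition 3 cannot then be dropped:} Let $X$ be constant
and $Z$ uniform on $\{1,2\}$. Let $P(T=a_1\mid Z)=Z/3$ and $\pi=1/2$. Let every
potential outcome equal $Z\xi$, where $\xi$ is an independent uniform sign.
Take $\hat Y=0$ and $\hat\pi=1$, so that $\mu=\nu=\Delta=0$. Let the first
stage return the constant $1$ if it sees a zero label, and $0$ otherwise. Then
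$\tilde\mu=\mu$, while $\hat\mu=1$ with probability tending to one as the
folds grow. Let the second stage be the sample mean. Since $|\hat f|\le2$ and
$\operatorname{Var}(\tilde f)\ge3/2$, Condition~1 and the restricted
Condition~2 hold with $K=2$. The right sides of both theorems tend to zero.
Yet $\hat\nu(x)$ converges in probability to $1/2$ for RA and to $1/4$ for DR.

\section{Summary}

Once the first stage is centered at the mean of the imputed labels, the error
of either predictor is the sum of a regression error, a product term and an
averaged label error. Bounding these three terms proves both theorems of
\cite{Kiani}. The decomposition also locates the benefit of the DR correction.
It replaces the factor $1$ in the product term by $1-\pi/\hat\pi$, and leaves
the label term $\E_x[s\Delta]$ exactly as it is for RA.

\begin{thebibliography}{99}

\bibitem{Barnatchez} K.~Barnatchez, K.~P. Josey, R.~C. Nethery and
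G.~Parmigiani. Debiased machine learning for conformal prediction of
counterfactual outcomes under runtime confounding. arXiv:2604.03772, 2026.

\bibitem{Coston} A.~Coston, E.~H. Kennedy and A.~Chouldechova. Counterfactual
predictions under runtime confounding. \emph{NeurIPS}, 2020. arXiv:2006.16916.

\bibitem{Curth} A.~Curth and M.~van der Schaar. Nonparametric estimation of
heterogeneous treatment effects: From theory to learning algorithms.
\emph{AISTATS}, 2021. arXiv:2101.10943.

\bibitem{FS} D.~J. Foster and V.~Syrgkanis. Orthogonal statistical learning.
\emph{Annals of Statistics}, 51(3), 2023.

\bibitem{Kennedy20} E.~H. Kennedy. Optimal doubly robust estimation of
heterogeneous causal effects. arXiv:2004.14497, 2020 version.

\bibitem{Kennedy23} E.~H. Kennedy. Towards optimal doubly robust estimation of
heterogeneous causal effects. \emph{Electronic Journal of Statistics},
17(2):3008--3049, 2023.

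\bibitem{Kiani} S.~Kiani, J.~Barton, J.~Sushinsky, L.~Heimbach and B.~Luo.
Counterfactual prediction under selective confounding. \emph{ECAI}, 2023.
arXiv:2310.14064.

\bibitem{NR} W.~K. Newey and J.~M. Robins. Cross-fitting and fast remainder
rates for semiparametric estimation. arXiv:1801.09138, 2018.

\bibitem{RCK} A.~Rambachan, A.~Coston and E.~H. Kennedy. Robust design and
evaluation of predictive algorithms under unobserved confounding.
arXiv:2212.09844, 2022.

\bibitem{RRZ} J.~M. Robins, A.~Rotnitzky and L.~P. Zhao. Estimation of
regression coefficients when some regressors are not always observed.
\emph{Journal of the American Statistical Association}, 89:846--866, 1994.

\bibitem{RSR} A.~Rotnitzky, E.~Smucler and J.~M. Robins. Characterization of
parameters with a mixed bias property. \emph{Biometrika}, 108(1):231--238,
2021.

\end{thebibliography}

\appendix
\section{Appendix}

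\subsection{Proof of Theorems}
\label{app:proof}

Hold $W^1$ and $W^2$ fixed. Then
\begin{align}
\E(\hat f\mid X,Z)
&=(1-s)\mu+s\hat\mu+s\pi g\,(m-\hat\mu)\notag\\
&=\mu+s(1-\pi g)(\hat\mu-m)+s\Delta.\label{eq:mean}
\end{align}
The first line takes the mean of each term of \eqref{eq:pseudo}, using
consistency and ignorability. The second uses $m=\mu+\Delta$. Averaging over
$Z$ given $X=x$, and noting that $\E_x[\mu]=\nu(x)$, we get
\begin{equation}\label{eq:exact}
\hat\nu(x)-\nu(x)
=e(\hat f)+\E_x\big[s(1-\pi g)(\hat\mu-m)\big]+\E_x[s\Delta].
\end{equation}
The oracle is the case $\hat\mu=m=\mu$ and $\Delta=0$, so
$\tilde\nu(x)-\nu(x)=e(\tilde f)$. We bound the three terms of
\eqref{eq:exact} in turn, using $0\le s\le1$.
\begin{enumerate}
\item Put $c=\E(\hat f-\tilde f\mid X=x)$. Condition~1 gives
$e(\hat f)=e(\hat f-c)$. Condition~2 for the pair $(\hat f-c,\tilde f)$,
averaged over $W^1$ and $W^2$, gives $\|e(\hat f)\|\le K\|e(\tilde f)\|$.

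\item By Cauchy--Schwarz, the square of the second term is at most
$\E_x[(1-\pi g)^2]\;\E_x[(\hat\mu-m)^2]$. These factors are functions of the
independent folds $W^2$ and $W^1$, so the term has norm at most
$\|1-\pi g\|\,\|\hat\mu-m\|$.

\item By Cauchy--Schwarz, the third term has norm at most $\|\Delta\|$.
\end{enumerate}
The triangle inequality now gives
\begin{equation}\label{eq:master}
\|\hat\nu(x)-\nu(x)\|\le K\,\|\tilde\nu(x)-\nu(x)\|
+\|1-\pi g\|\,\|\hat\mu-m\|+\|\Delta\|.
\end{equation}
By Condition~3, $\|\hat\mu-m\|\le L\|\tilde\mu-\mu\|$. Taking $g=0$ proves
Theorem~\ref{th:RA}. Taking $g=1/\hat\pi$, for which
$|1-\pi g|\le|\hat\pi-\pi|/\epsilon$, proves Theorem~\ref{th:DR}.\qed

\subsection{Other Forms of the Bounds}
\label{app:variants}

\noindent\textbf{Cross-fitting:} The algorithms of \cite{Kiani} rotate the
roles of two or three folds and combine the fits. The combination is printed
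as a sum and must be read as an average, as in \cite{Coston}. By the triangle
inequality, the averaged predictor obeys the average of the single-split
bounds, and these coincide when the folds have equal size. In that case the
oracle fits on different folds are i.i.d. One may therefore cross-fit
$\tilde\nu$ as well, at the cost of replacing $K$ by $\sqrt3\,K$.

\medskip
\noindent\textbf{An arbitrary first stage:} Inequality \eqref{eq:master} does
not use Condition~3. Since $\|\hat\mu-m\|\le\|\hat\mu-\mu\|+\|\Delta\|$ and
$\|\hat\pi-\pi\|\le1$, the DR predictor satisfies, for any first-stage
learner,
\[
\|\hat\nu(x)-\nu(x)\|\le K\,\|\tilde\nu(x)-\nu(x)\|
+\epsilon^{-1}\|\hat\mu-\mu\|\,\|\hat\pi-\pi\|+(1+\epsilon^{-1})\|\Delta\|.
\]

\noindent\textbf{An oracle with imputed labels:} If the DR oracle is given
$\mu$ and $\pi$ but keeps the labels $\hat Y$, then \eqref{eq:exact} with
$g=1/\pi$ reads $\tilde\nu(x)-\nu(x)=e(\tilde f)+\E_x[s\Delta]$. The same
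proof gives Theorem~\ref{th:DR} with $(1+K)\|\Delta\|$ as its last term.

\end{document}
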